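\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\MSE}{\mathit{MSE}}

\title{A Short Proof for Entropy-Constrained\\ Adaptive Stochastic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy Constrained Adaptive Stochastic Quantization (ECASQ) chooses, for a given vector, an unbiased quantizer that balances Mean Squared Error (MSE) against output entropy. Ben Basat, Ben-Itzhak, Mitzenmacher, and Vargaftik showed that its Lagrangian form can be solved exactly in $O(sp^2+d)$ time and $O(p^2+d)$ space, for a vector of length $d$ and at most $s$ quantization values drawn from $p$ candidates.

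We give a simpler proof. Between two consecutive quantization values, the distribution function of the output is the average of that of the input. This identity expresses both the error and the entropy through one monotone function and turns the problem into a path problem with a single recurrence. The optimal codebook is recovered by halving the candidate set, with no backward dynamic program. We also rederive the linear-space approximation and prove the time-sharing result in two paragraphs.
\end{abstract}

\section{Introduction}

Machine learning systems quantize gradients, weights, and caches to save memory and bandwidth. A good quantizer for these tasks is unbiased, is fitted to its input, and accounts for the lossless encoder that runs after it.

Let $X=\langle x_1,\ldots,x_d\rangle$ be the input. A \emph{codebook} is a finite set $Q$ with $\min Q\le\min_i x_i$ and $\max Q\ge\max_i x_i$. Stochastic Quantization (SQ) replaces each entry $x$ by one of its two neighbors in $Q$, at random, so that the result $\widehat x$ has mean $x$. The error is $\MSE(Q,X)=\E\norm{\widehat X-X}^2$. The rate $H(\widehat X)$ is the entropy of the output at a uniformly random coordinate.

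\textbf{Adaptive methods} minimize the error over codebooks of a given size. ZipML~\cite{zipml} does so with a dynamic program (DP), which QUIVER~\cite{quiver} accelerates to $O(sd)$ time. Neither considers the rate.

\textbf{Entropy-aware methods} usually add the rate to the error with a Lagrange multiplier~\cite{clg}. For deterministic scalar quantizers, the resulting problem is a shortest path problem~\cite{me}. These quantizers are biased.

Ben Basat et al.~\cite{ecasq} combined the three requirements. Given a set $P$ of $p$ permissible values, a size bound $s\le p$, and $\lambda\ge0$, their $\lambda$-ECASQ problem is
\[
\begin{aligned}
&\text{minimize} && \MSE(Q,X)+\lambda\cdot H(\widehat X)\\
&\text{over} && \text{codebooks } Q\subseteq P \text{ with } |Q|\le s .
\end{aligned}
\]
Their main result, proved in Section~4 and Appendices~A--D of~\cite{ecasq}, is the following.

\begin{theorem}\label{thm:main}
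Given sorted $X$ and $P$, an optimal codebook for $\lambda$-ECASQ can be computed deterministically in $O(sp^2+d)$ time and $O(p^2+d)$ space. For $P=X$, this is $O(sd^2)$ time and $O(d^2)$ space.
\end{theorem}

\textbf{Solution Overview.}
We keep the algorithmic outline of~\cite{ecasq}: states are pairs of consecutive values, transitions use the SMAWK matrix search~\cite{smawk}, and space is saved by recomputation. The proof becomes simpler in three ways.

First, we describe the quantizer by its output distribution instead of following each entry. The proof in~\cite{ecasq} uses three interval tables, for variances, round-up masses, and round-down masses. It also needs conventions for entries on an endpoint, special formulas for the first and last values, and a second construction for $P\ne X$. We replace all of these by one function $\sigma$, the average of the input's distribution function over an interval.

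Second, the Monge property required by SMAWK is established in~\cite{ecasq} by two termwise calculations on the rounding masses. Here the monotonicity of $\sigma$ is visible in its definition, and the Monge property reduces to the fact that a concave function has nonincreasing increments.

Third, \cite{ecasq} recovers the codebook by Hirschberg's method~\cite{hirschberg}. This takes a backward DP, an argument that the two DPs join with each cost counted once, and a level-by-level bound over subproblems of uncontrolled widths. We run only the forward DP and split the candidate set in half, so the running time obeys $T(n)=2T(n/2)+O(sn^2)$.

Several ingredients are known. The averaging identity appears in the mean-preserving discretization used in actuarial mathematics~\cite{gerber} and, in an equivalent form, in dual quantization~\cite[Eq.~(1.3)]{jp}. That the output frequencies determine the MSE is observed in~\cite[Appendix~E]{ecasq}, where it is used only for time-sharing. Carrying a midpoint through a forward pass goes back to Munro and Ramirez~\cite{mr}. Golin and Zhang~\cite{gz} combined it with SMAWK, splitting at the middle layer. We prove all of these ingredients here, including SMAWK (Appendix~\ref{app:smawk}), which~\cite{ecasq} uses as a black box.

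Theorem~\ref{thm:main} is proved in Sections~\ref{sec:prelim}--\ref{sec:dp} and Appendices~\ref{app:layer} and~\ref{app:space}. Sections~\ref{sec:apx} and~\ref{sec:ts} treat the approximation and time-sharing results of~\cite{ecasq}.

\section{Preliminaries}\label{sec:prelim}

Let $x_1\le\cdots\le x_d$, with ties allowed, and assume that $P$ contains a codebook of size at most $s$. Arithmetic operations, comparisons, and logarithms take unit time, and a real number takes unit space.

If $u<v$ are consecutive in $Q$ and $u\le x\le v$, then SQ outputs $u$ with probability $(v-x)/(v-u)$ and $v$ otherwise. Let $Y$ be the output at a uniformly random coordinate, and let $f_q=\Pr[Y=q]$. Then $H(\widehat X)=H(Y)=\sum_{q\in Q}h(f_q)$, where $h(y)=-y\log_2y$ and $h(0)=0$.

Every unbiased rounding rule satisfies $\E[(\widehat x-x)^2]=\E[\widehat x^{\,2}]-x^2$. Summing over the entries gives
\begin{equation}\label{eq:mse}
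\MSE=d\cdot\E[Y^2]-\norm{X}^2 .
\end{equation}
The objective therefore depends only on the frequencies:
\begin{equation}\label{eq:cost}
\MSE(Q,X)+\lambda H(\widehat X)=\sum_{q\in Q}g_q(f_q)-\norm{X}^2,
\qquad\text{where}\quad g_q(y)=dq^2y+\lambda h(y).
\end{equation}
Each $g_q$ is concave on $[0,1]$ and vanishes at $0$.

\section{Entropy Constrained ASQ as a Path Problem}\label{sec:path}

Let $F(t)=|\{i:x_i\le t\}|/d$ be the distribution function of the input. For $u<v$, define its average over $[u,v]$:
\[
\sigma(u,v)=\int_0^1F\bigl((1-\theta)u+\theta v\bigr)\,\mathrm d\theta\ \in[0,1].
\]
Since $F$ is nondecreasing, \emph{$\sigma$ is nondecreasing in both arguments}. In particular, $\sigma(u,v)\le\sigma(v,w)$ whenever $u<v<w$.

Add four sentinels to $P$, namely real numbers $\bot'<\bot<\min P$ and $\max P<\top<\top'$, and call the enlarged set $\bar P$. The function $\Psi(t)=\frac1d\sum_{x_i\le t}(t-x_i)$ is an antiderivative of $F$, so $\sigma(u,v)=(\Psi(v)-\Psi(u))/(v-u)$. One merge of $X$ and $\bar P$, keeping a running count and sum, tabulates $F$ and $\Psi$ on $\bar P$ in $O(p+d)$ time. After that, $\sigma$ takes constant time to evaluate.

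Call a pair $u<v$ from $\bar P$ a \emph{link} if $u,v\in P$, or $v\le x_1$, or $u\ge x_d$. Let $G$ be the acyclic graph whose vertices are the links, with an arc
\[
(u,v)\longrightarrow(v,w)\qquad\text{of weight}\qquad g_v\bigl(\sigma(v,w)-\sigma(u,v)\bigr)
\]
for every two links of this form. The \emph{source} is $(\bot',\bot)$ and the \emph{sink} is $(\top,\top')$. We never store $G$ explicitly.

\begin{lemma}\label{lem:path}
The codebooks $Q\subseteq P$ of size $m$ correspond bijectively to the source--sink paths with $m+2$ arcs. The path of $Q$ has weight $\MSE(Q,X)+\lambda H(\widehat X)+\norm{X}^2$.
\end{lemma}

\begin{proof}
A source--sink path lists the consecutive pairs of a sequence $\bot'<\bot<q_1<\cdots<q_m<\top<\top'$. These pairs are all links exactly when $m\ge1$, $q_1\le x_1$, and $q_m\ge x_d$. This gives the bijection.

Let $u<v$ be consecutive in the sequence, and let $Z$ be uniform on $(u,v)$. Every entry $x$ satisfies $\Pr[\widehat x\le u]=\Pr[x\le Z]$: both sides are $1$ if $x\le u$, are $0$ if $x\ge v$, and are $(v-x)/(v-u)$ otherwise. Averaging over the entries yields
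\begin{equation}\label{eq:key}
\Pr[Y\le u]=\E[F(Z)]=\sigma(u,v).
\end{equation}
Hence $\sigma(v,w)-\sigma(u,v)=\Pr[Y=v]$ for any three consecutive terms $u<v<w$. The arc through $v$ thus weighs $g_v(f_v)$ if $v\in Q$, and $0$ if $v$ is a sentinel. Now apply~\eqref{eq:cost}.
\end{proof}

\section{The Optimal Dynamic Program}\label{sec:dp}

By Lemma~\ref{lem:path}, we need a lightest source--sink path with at most $s+2$ arcs. To allow recursion, we look for a lightest path with at most $k\le s+2$ arcs between any two distinct links $e=(e_1,e_2)$ and $e'=(e'_1,e'_2)$. We assume that some such path exists.

The \emph{window} of this instance is $W=\bar P\cap[e_2,e'_1]$, and we write $n=|W|$. A path from $e$ to $e'$ uses only values in $W\cup\{e_1,e'_2\}$, so we restrict $G$ to the $O(n^2)$ links on these values.

Let $V_i(v,w)$ be the least weight of a path from $e$ to $(v,w)$ with at most $i$ arcs. Then $V_i(e)=0$ for all $i$. For every other link, $V_0(v,w)=\infty$, and the Bellman--Ford recurrence reads
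\begin{equation}\label{eq:dp}
V_i(v,w)=\min_{u\,:\,(u,v)\text{ is a link}}\Bigl\{V_{i-1}(u,v)+g_v\bigl(\sigma(v,w)-\sigma(u,v)\bigr)\Bigr\}.
\end{equation}

\subsection{Optimizing runtime using SMAWK}

We use the matrix search of Aggarwal, Klawe, Moran, Shor, and Wilber in the following form.

\begin{fact}[\cite{smawk}]\label{fact:smawk}
Let $M$ be a real matrix with $r$ rows and $c$ columns whose entries can be evaluated in constant time. Suppose that $M_{j,a}-M_{j,a'}$ is nondecreasing in $j$ whenever $a<a'$ (the Monge property). Then the leftmost minima of all rows can be found in $O(r+c)$ time and space.
\end{fact}

For a fixed $v$, the expressions minimized in~\eqref{eq:dp} are shifted copies of one concave function, and such copies form a Monge matrix. This gives the next lemma (proof in Appendix~\ref{app:layer}).

\begin{lemma}\label{lem:layer}
From $V_{i-1}$, we can compute $V_i$, with a minimizer in~\eqref{eq:dp} for each finite entry other than $V_i(e)$, in $O(n^2)$ time and space.
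\end{lemma}

\subsection{Optimizing space by halving the window}

Cut the window into two halves. Exactly one link of the optimal path crosses the cut, and a forward pass can remember which. What remains is one instance in each half. This gives the following bound (proof in Appendix~\ref{app:space}).

\begin{lemma}\label{lem:space}
A lightest path from $e$ to $e'$ with at most $k\le s+2$ arcs can be found in $O(sn^2)$ time and $O(n^2)$ space.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Tabulate $\Psi$ in $O(p+d)$ time. Apply Lemma~\ref{lem:space} to the source and the sink, with $k=s+2$ and $n=p+2$. By Lemma~\ref{lem:path}, the resulting path is that of an optimal codebook.
\end{proof}

To require exactly $s$ values, set $V_i(e)=\infty$ for $i\ge1$ and read ``exactly'' for ``at most'' when counting arcs.

\section{The Space-Efficient Approximation Algorithm}\label{sec:apx}

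The approximation of~\cite{ecasq} fits the same framework. Assume $x_1<x_d$, and write $Q=\{q_1<\cdots<q_m\}$. For a random entry, let $I$ identify which of $[q_1,q_2],(q_2,q_3],\ldots,(q_{m-1},q_m]$ contains it, and let the bit $B$ indicate whether it is sent to the upper endpoint. The surrogate rate is $H(I,B)$. The one-bit argument below is the one given in~\cite{ecasq}.

\begin{lemma}
A codebook minimizing $\MSE(Q,X)+\lambda H(I,B)$ subject to $Q\subseteq P$ and $|Q|\le s$ can be found in $O(sp^2+d)$ time and $O(p+d)$ space. Moreover, suppose that $Q$ minimizes the MSE among such codebooks subject to $H(I,B)\le b$, as the computed codebook does when $b$ is its own surrogate rate. Then its true rate is at most $b$, and its MSE is at most that of every such codebook with true rate at most $b-1$.
\end{lemma}

\begin{proof}
We may restrict attention to codebooks with $q_2>x_1$. Otherwise, deleting $q_1$ preserves $Y$ and can only merge outcomes of $(I,B)$. Put $F^\circ(u)=F(u)$ for $u>x_1$ and $F^\circ(u)=0$ otherwise. By~\eqref{eq:key}, the interval with endpoints $u<v$ sends mass $\sigma(u,v)-F^\circ(u)$ down and mass $F(v)-\sigma(u,v)$ up. By~\eqref{eq:mse}, the objective plus $\norm{X}^2$ is therefore the sum, over consecutive $u<v$ in $Q$, of
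\[
g_u\bigl(\sigma(u,v)-F^\circ(u)\bigr)+g_v\bigl(F(v)-\sigma(u,v)\bigr).
\]
Give this weight to an arc $u\to v$ for all $u<v$ in $P$ with $v>x_1$. Add arcs of weight zero from $\bot$ to each $q\le x_1$ in $P$, and from each $q\ge x_d$ in $P$ to $\top$. We need a lightest path from $\bot$ to $\top$ with at most $s+1$ arcs. On a window of $n$ values, a Bellman--Ford layer now takes $O(n^2)$ time and $O(n)$ space by direct evaluation. The recursion of Appendix~\ref{app:space}, remembering the arc that crosses the cut, gives the stated bounds.

The pairs $(I,B)$ and $(Y,B)$ determine each other, so $H(Y)\le H(I,B)\le H(Y)+1$. The first inequality bounds the true rate of $Q$. The second shows that every codebook with true rate at most $b-1$ has $H(I,B)\le b$.
\end{proof}

\section{Optimality with Two-Way Time-Sharing}\label{sec:ts}

\textbf{General rounding rules.}
An \emph{unbiased rule} $K$ into $Q$ assigns to each coordinate $i$ an arbitrary distribution on $Q$ with mean $x_i$. It need not round to neighboring values. Let $Y_K$ be its output at a random coordinate, and let $z(K)=(R(K),D(K))$ be its rate $H(Y_K)$ and its MSE. A codebook $S$ in place of $K$ stands for ordinary SQ with $S$.

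\textbf{Adjacent rounding suffices.}
Time-sharing between two rules achieves any convex combination of their points $z$. Proposition~1 of~\cite{ecasq} says that ordinary SQ is then as good as any rule. (It is stated there for the normalized error $D/\norm{X}^2$, which is equivalent.)

\begin{proposition}\label{prop:ts}
Let $K_1,K_2$ be unbiased rules, each into a subset of $P$ of size at most $s$, and let $\alpha\in[0,1]$. There are codebooks $S_1,S_2\subseteq P$ of size at most $s$ and $\beta\in[0,1]$ such that, in both coordinates,
\[
\beta z(S_1)+(1-\beta)z(S_2)\le\alpha z(K_1)+(1-\alpha)z(K_2).
\]
\end{proposition}

The original proof characterizes all achievable frequency vectors and then analyzes the extreme points of a linear program. Our proof, in Appendix~\ref{app:ts}, needs neither step. It retains the lower convex envelope from~\cite{ecasq} and applies it to a single cost, built from the code lengths of the given rule. Fixing the code lengths in this way is a standard step in entropy-constrained quantizer design~\cite{clg}.

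\appendix

\section{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

\begin{proof}
Fix $v$. Arrange the expressions in~\eqref{eq:dp} in a matrix $M$. It has a row for each link $(v,w)$, in increasing order of $w$, and a column for each link $(u,v)$ with $V_{i-1}(u,v)<\infty$, in decreasing order of $u$. If there are no columns, all the minima are infinite. For $u>u'$,
\[
M_{w,u}-M_{w,u'}=V_{i-1}(u,v)-V_{i-1}(u',v)-\bigl[g_v(y+\delta)-g_v(y)\bigr],
\]
where $y=\sigma(v,w)-\sigma(u,v)$ and $\delta=\sigma(u,v)-\sigma(u',v)$. By the monotonicity of $\sigma$, we have $\delta\ge0$, and $y$ is nondecreasing in $w$. The bracket is thus nonincreasing in $w$, because $g_v$ is concave. So Fact~\ref{fact:smawk} applies and finds all the minimizers for this $v$ in $O(n)$ time. There are $O(n)$ choices of $v$.
\end{proof}

\section{Proof of Lemma~\ref{lem:space}}\label{app:space}

\begin{proof}
If $n=1$, the only path is the arc $e\to e'$. Otherwise, split $W$ into its $\lceil n/2\rceil$ smallest values $W_1$ and the rest $W_2$. Say that a link $(u,v)$ \emph{crosses} if $u\in W_1$ and $v\in W_2$. Every path from $e$ to $e'$ has exactly one crossing link, and this link is neither $e$ nor $e'$.

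Compute $V_1,\ldots,V_k$ by Lemma~\ref{lem:layer}, storing only two layers at a time. Attach a tag to every finite entry. The entries $V_i(e)$ have an empty tag. If $(v,w)$ crosses, then $V_i(v,w)$ has the tag $((v,w),i)$. Every other entry copies the tag of its minimizing predecessor.

Let $(e^*,t)$ be the tag of $V_k(e')$. The chain of predecessors of this entry is an optimal path. It reaches the crossing link $e^*$ in at most $t$ arcs and then reaches $e'$ in $k-t$ more. Discard the layers and recursively solve the instances $(e,e^*,t)$ and $(e^*,e',k-t)$. The two answers together have at most $k$ arcs. Each weighs no more than the corresponding part of the optimal path, so their concatenation is optimal.

The two new windows lie in $W_1$ and $W_2$. The worst-case time $T(n)$ for windows of at most $n$ values therefore satisfies
\[
T(n)\le T(\lceil n/2\rceil)+T(\lfloor n/2\rfloor)+O(sn^2),
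\]
which gives $T(n)=O(sn^2)$. At any moment we store two layers, the output so far, and $O(1)$ numbers for each of $O(\log n)$ pending calls. This is $O(n^2)$ space.
\end{proof}

\section{Proof of Proposition~\ref{prop:ts}}\label{app:ts}

\begin{proof}
We first show that, for every unbiased rule $K$ into $Q$ and all $\mu,\nu\ge0$, some codebook $S\subseteq Q$ satisfies
\begin{equation}\label{eq:dom}
\mu D(S)+\nu R(S)\le\mu D(K)+\nu R(K).
\end{equation}
On the support of $Y_K$, define $c(q)=\mu dq^2-\nu\log_2\Pr[Y_K=q]$. Let $\varphi$ be the lower convex envelope of the points $(q,c(q))$, and let $S$ be the set of $q$ in the support with $\varphi(q)=c(q)$. The set $S$ contains both extremes of the support, so it is a codebook by the unbiasedness of $K$. Then
\[
\mu d\,\E[Y_S^2]+\nu H(Y_S)\ \le\ \E[c(Y_S)]\ =\ \frac1d\sum_{i=1}^d\varphi(x_i)\ \le\ \E[c(Y_K)]\ =\ \mu d\,\E[Y_K^2]+\nu H(Y_K).
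\]
The first step is Gibbs' inequality. The second holds because $\varphi$ equals $c$ on $S$ and is affine between consecutive points of $S$. The third is Jensen's inequality at each coordinate, together with $\varphi\le c$. Subtracting $\mu\norm{X}^2$ and using~\eqref{eq:mse} gives~\eqref{eq:dom}.

Now let $C\subset\mathbb R^2$ be the convex hull of the finitely many points $z(S)$, over codebooks $S\subseteq P$ with $|S|\le s$. The closed convex set $C+\mathbb R_{\ge0}^2$ is an intersection of half-planes $\{\mu D+\nu R\ge\gamma\}$ with $\mu,\nu\ge0$. By~\eqref{eq:dom}, each of these half-planes contains $z(K_1)$ and $z(K_2)$. Hence $\alpha z(K_1)+(1-\alpha)z(K_2)$ is at least some point of $C$ in both coordinates. Decrease the second coordinate of that point as far as $C$ allows. The result lies on the boundary of the (possibly degenerate) polygon $C$, so it is a convex combination of two vertices $z(S_1)$ and $z(S_2)$.
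\end{proof}

\section{Proof of Fact~\ref{fact:smawk}}\label{app:smawk}

For completeness, here is the argument of~\cite{smawk}.

\begin{proof}
Let $a(j)$ be the column of the leftmost minimum of row $j$. If a column is strictly smaller than an earlier column in one row, it is also strictly smaller in all later rows. Hence $a(j)$ is nondecreasing.

Scan the columns from left to right, keeping a stack. When column $a'$ arrives, repeat the following while the stack is nonempty: if its height is $t$ and its top column $a$ has $M_{t,a'}<M_{t,a}$, pop $a$, and otherwise stop. Then push $a'$, unless the stack already has $r$ columns.

If the popping stops at height $t\ge1$, the top column is no larger than $a'$ in rows $1,\ldots,t$, so $a'\ne a(j)$ for $j\le t$. This justifies discarding $a'$ when $t=r$. It also shows that a column stored at height $t$ is not $a(j)$ for any $j<t$. When that column is popped, it is strictly beaten in all rows $j\ge t$ as well. Thus, in $O(c)$ time, we are left with at most $r$ columns, and they include every $a(j)$.

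Recurse on these columns and the even rows, if there are any. For each odd $j$, scan the remaining columns from $a(j-1)$ to $a(j+1)$, using the first or last column if a neighboring row is missing. These scans take $O(r)$ time in total. The recursive instance has $\lfloor r/2\rfloor$ rows and at most $r$ columns, so the total time and space are $O(r+c)$.
\end{proof}

\end{document}
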